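# SCHEDULING PROJECTS WITH LABOR PROFILES: GRAHAM'S BOUND AND TIGHT APPROXIMATION EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the labor constrained scheduling problem (LCSP), jobs with precedence constraints share $L$ workers, and the number of workers that a job needs changes while it runs. Let $P$ be the length of the longest path, $W$ the total work, $p$ the largest processing time, $h$ the largest labor requirement, and $V$ the largest sum of the increases in a labor profile. Put $\beta=(L+1)/h$. For arbitrary precedence constraints and processing times, we construct in expected polynomial time a schedule of length $O(V^{1/(\beta-1)})(P+W/L)$ if $\beta\ge2$, and of length $(1+\varepsilon)(P+W/L)$ if $\beta$ exceeds a constant times $\varepsilon^{-4}\ln(V/\varepsilon)$. Thus Graham's bound for parallel machines extends, up to a factor $1+\varepsilon$, to arbitrary profiles above a logarithmic threshold. We also obtain length at most $P+60p^{1/\beta}W/L$ for every instance. For each integer $\beta\ge2$, improving either exponent in the approximation ratio is NP-hard. Unless NP = coNP, no system of short certificates for lower bounds improves either exponent. A by-product is a constant-factor approximation for coupled tasks with exact delays on one machine under arbitrary precedence constraints.

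**Keywords:** Project Scheduling, Labor Constraints, Approximation Algorithms, Time-Indexed Formulations, Lower Bounds, Partial Resampling

## 1 Introduction

The labor constrained scheduling problem (LCSP) asks for a shortest nonpreemptive schedule of a set of jobs that are partially ordered and draw on a common pool of $L$ workers. Each job has a labor profile, which prescribes the number of workers that it uses in each period of its execution. Cavalcante, de Souza, Savelsbergh, Wang and Wolsey [4] studied this problem on instances modeled on a BASF application. They found good schedules, but their lower bounds were too weak to certify them except on small instances. They asked whether valid inequalities and branching rules could change this, and suggested that the problem should become easier as the labor constraints become less tight. Here we answer the worst-case versions of both questions.

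There are two obvious lower bounds: the length $P$ of the longest path, and $W/L$, where $W$ is the total work. If every job uses one worker throughout, Graham's list scheduling [9] gives a schedule of length at most $P+W/L$. For constant requirements of at most $h$, the same argument gives $P+W/(L+1-h)$. When requirements can be close to $L$, the obvious bounds can be off by a logarithmic factor [2], and there are conditional superconstant hardness results [6]. With varying profiles, list scheduling loses its basic property, because a few scattered busy periods can keep a job waiting while almost all the workers are idle.

We know of no earlier nontrivial guarantee for general profiles with precedence constraints. Two cases with one worker and independent jobs have been analyzed. For coupled tasks, where a job consists of two tasks separated by an exact delay, Ageev and Kononov [1] give a $3.5$-approximation. Arbitrary 0-1 profiles give the sparse matrix compression problem [8, Problem SR13]. Jugé et al. [12] recently showed that the ratio of the standard greedy algorithms for it is of the order of the square root of the optimum.

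We measure the tightness of the labor constraints by $\beta=(L+1)/h$, where $h$ is the largest requirement. Let $p$ be the largest processing time, and $V$ the largest sum of the increases in a single profile. Our main result, Theorem 2, gives schedules with

$$C_{\max}\le K\,V^{1/(\beta-1)}\,(P+W/L)\qquad\text{if }\beta\ge2,$$

$$C_{\max}\le(1+\varepsilon)(P+W/L)\qquad\text{if }\beta\ge K\varepsilon^{-4}\ln(V/\varepsilon).$$

Here $K$ is an absolute constant, so the factors do not depend on the number of jobs, their durations, or the precedence graph. Theorem 1 gives corresponding bounds in terms of $p$, with exponent $1/\beta$. Theorem 3 shows that both exponents are best possible for every integer $\beta\ge2$. In particular, sparse matrix compression with rows of length $p$ is NP-hard to approximate within $p^{1/2-\delta}$ for any $\delta>0$.

Several ingredients come from earlier work. Random delays combined with the local lemma go back to Leighton, Maggs and Rao [14]. Our rounding tool is the partial resampling method of Harris and Srinivasan [10]. Jansen and Ohnesorge [11] recently obtained a $(2+\varepsilon)$-approximation for moldable jobs by choosing random executions inside windows that respect the precedence constraints, and Proposition 2 below is a discrete version of that window idea. They repair an overload by delaying all later starts. With varying profiles such a delay can create new overloads. Our main new device is a clock that moves the windows of the small jobs in response to the placement of the large ones, and whose total movement is small enough to leave the placed jobs undisturbed.

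The paper is organized as follows. In Section 2 we examine the time-indexed bounds and construct the windows. In Section 3 we round within fixed windows, which gives the bounds in terms of $p$. In Section 4 we introduce the clock and prove the main result. Section 5 contains the negative results, and Section 6 some conclusions.

## 2 Formulations

An instance consists of jobs $N=\{1,\dots,n\}$, an acyclic digraph $D=(N,A)$, and an integer $L\ge1$. Job $j$ has an integer processing time $p_j\ge1$ and an explicitly listed profile $\ell_j(0),\dots,\ell_j(p_j-1)\in\{0,\dots,L\}$. We put $\ell_j(u)=0$ for all other $u$, and assume that some profile is nonzero. A schedule assigns integer start times $s_j\ge0$ such that

$$s_i+p_i\le s_j\ \text{ for }(i,j)\in A,\qquad \sum_j\ell_j(t-s_j)\le L\ \text{ for all }t.$$

The last sum is the *load* of period $t$. The makespan is $C_{\max}=\max_j(s_j+p_j)$, and OPT is its minimum.

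The work of job $j$ is $w_j=\sum_u\ell_j(u)$, and $W=\sum_jw_j$. The largest total processing time on a path of $D$ is $P$. The other parameters are

$$p=\max_jp_j,\quad h=\max_{j,u}\ell_j(u),\quad \beta=\frac{L+1}{h},\quad V=\max_j\sum_u\big(\ell_j(u)-\ell_j(u-1)\big)^+.$$

By taking level sets, each profile is a sum of at most $V$ indicator functions of intervals. So $V$ bounds the number of times that a worker is called to a job. We have $h\le V$, and $V\le kh$ if each profile has at most $k$ peaks.

We say that a schedule can be *found efficiently* if a randomized algorithm always returns one, in expected time polynomial in the input size and, where it appears, $1/\varepsilon$. Running the jobs one after another gives makespan $\sum_jp_j$. We may therefore assume that any bound to be proved is below $\sum_jp_j$, so that all time horizons have polynomial length.

### 2.1 The time-indexed bounds

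The formulations of [4] use a horizon $T$, variables $x_{j,t}$ indicating that job $j$ starts at time $t\le T-p_j$, and a dummy job $*$ that follows all the others and starts by time $T$. The relaxation of the strong formulation is

$$\min\sum_t t\,x_{*,t}\quad\text{subject to}\quad x\ge0,\qquad \sum_tx_{j,t}=1\ \text{ for all }j,$$

$$\sum_{u\le t}x_{i,u}\ge\sum_{u\le t+p_i}x_{j,u}\quad\text{for all arcs }(i,j)\text{ and all }t,\tag{1}$$

$$\sum_{j\in N}\sum_u\ell_j(t-u)x_{j,u}\le L\sum_{u>t}x_{*,u}\quad\text{for all }t\ge0.\tag{2}$$

The weak formulation replaces (1) by the implied precedence constraints on the mean start times.

**Proposition 1** *If $T\ge P+W/L$, the values of both relaxations lie between $\max\{P,W/L\}$ and $P+W/L$.*

**Proof:** The precedence constraints give the lower bound $P$, and summing (2) over $t$ gives $W/L$. For the upper bound, let $k=\lceil W/L\rceil$. Take the earliest-start schedule, ignoring labor, and average its shifts by $0,\dots,k-1$. Start the dummy job at $P+k-1$. The average load of each period is at most $W/k\le L$. □

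So these relaxations improve on the obvious bounds by a factor of at most two, and every upper bound below also bounds their integrality gap.

### 2.2 Windows

The solution just constructed shifts all jobs together. For rounding, we need a solution of about the same length in which the jobs move independently. From now on, $0<\varepsilon\le1$ and $\lambda=1+\varepsilon$.

**Proposition 2** *Let $\mu>0$ and lengths $d_j>0$ be rational, and let $P_d$ be the length of the longest path for these lengths. There are integers $g_j\ge0$ and intervals $I_j=[a_j,b_j)\subseteq[0,P_d+\lambda W/\mu]$ of length $d_j+g_j$, such that $b_i\le a_j$ for $(i,j)\in A$ and*

$$\sum_{j:\,x\in I_j}\frac{w_j}{g_j+1}\le\mu\qquad\text{for all real }x.\tag{3}$$

*They can be computed in time polynomial in the input size, $1/\varepsilon$ and $W/\mu$. If the $d_j$ are integers, so are the endpoints.*

**Proof:** The start and finish times of the earliest-start schedule for the lengths $d_j$ cut $[0,P_d)$ into at most $2n$ segments. Let $N_e$ be the set of jobs covering segment $e$. We lengthen each segment $e$ by an integer $z_e\ge0$. This lengthens the interval of job $j$ by $g_j=\sum_{e:j\in N_e}z_e$ and preserves the precedence constraints.

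Starting from $z=0$, apply the following moves as long as possible.

- Increase $z_e$ by one if $\sum_{j\in N_e}w_j/(g_j+1)>\mu$.
- Decrease $z_e$ by one if $z_e>0$ and $\sum_{j\in N_e}w_j/g_j<\mu/\lambda$.

We use the harmonic potential familiar from local search for proportional approval voting [3]:

$$\sum_jw_j\sum_{i=1}^{g_j}\frac1i\;-\;\frac{\mu+\mu/\lambda}{2}\sum_ez_e .$$

It starts at zero, and each move raises it by more than $\varepsilon\mu/(2\lambda)$. An increase of $z_e$ requires $z_e+1<W/\mu$, so the potential is always $O(W\log(2+nW/\mu))$. This bounds the number of moves.

At termination (3) holds, and

$$\frac\mu\lambda\sum_ez_e\le\sum_{e:z_e>0}z_e\sum_{j\in N_e}\frac{w_j}{g_j}=\sum_{j:g_j>0}w_j\le W.\qquad\square$$

## 3 Rounding within Fixed Windows

### 3.1 Partial resampling

Let the $s_j$ be independent random variables with finite ranges. A *score* is a sum $f=\sum_Yf_Y$ over nonempty sets $Y\subseteq N$, where $f_Y\ge0$ depends only on $(s_j)_{j\in Y}$. Define

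$$S(f)=\sum_Y\lambda^{|Y|}\,\mathbb E f_Y,\qquad S_j(f)=\sum_{Y\ni j}\lambda^{|Y|}\,\mathbb E f_Y .$$

Given a finite family of scores, consider the following procedure.

**Resampling Algorithm**

i) Sample all the $s_j$.

ii) While some score has $f\ge1$, take the first such score, select a set $Y$ with probability $f_Y/f$, and resample the variables in $Y$.

The next proposition is a convenient form of the criterion of Harris and Srinivasan [10]. We include a proof, which follows their argument and those of [15, 13].

**Proposition 3** *Suppose that $S(f)\le1/\lambda$ for each score $f$, and $\sum_fS_j(f)\le\varepsilon^2/2$ for each $j$. Then the expected number of resampling steps is at most $\varepsilon n$.*

**Proof:** Give each step the label $v=(f,Y)$. Two labels are *related* if they have the same score or their sets intersect. Put $\alpha_v=\mathbb Ef_Y$ and $\nu_v=(\lambda/\varepsilon)\lambda^{|Y|}\alpha_v$. By hypothesis, the $\nu_v$ sum to at most $\varepsilon$ over labels containing a given job, and to at most $1/\varepsilon$ over labels with a given score.

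Let $\Lambda$ range over the sets of pairwise unrelated labels that are all related to $v=(f,Y)$. Such a set has at most one label with score $f$, and at most one label containing each $j\in Y$. Therefore

$$\alpha_v\sum_\Lambda\prod_{u\in\Lambda}\nu_u\le\alpha_v(1+1/\varepsilon)\lambda^{|Y|}=\nu_v.\tag{4}$$

The *history* of a step consists of the step itself and all steps from which it can be reached by a chain of related steps moving forward in time. The depth of a step in the history is the length of the longest such chain. Let $\Lambda_i$ be the set of labels at depth $i$. Each $\Lambda_i$ consists of pairwise unrelated labels, and each label in $\Lambda_{i+1}$ is related to one in $\Lambda_i$.

Give any finite sequence of nonempty label sets with these two properties the weight $\prod_i\prod_{u\in\Lambda_i}\alpha_u$. By (4) and induction on the number of levels, the sequences starting with a given $\Lambda_0$ have total weight at most $\prod_{u\in\Lambda_0}\nu_u$.

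We claim that a fixed sequence occurs as a history with probability at most its weight. Draw in advance a table of successive independent values of each variable. A history contains all earlier steps related to any of its steps, and of two related steps the earlier is deeper. Thus, for each entry $(f,Y)$, the sequence specifies how often $f$ has been treated before, and how often each variable in $Y$ has been resampled before. It therefore specifies the table cells at which $f_Y$ is evaluated. Call the resulting value $\xi$. Different entries use disjoint cells, so the expected product of the values $\xi$ is the weight of the sequence.

Now fix the table. For each entry, the specified treatment of $f$ must find the variables of $Y$ at the specified cells and must select $Y$. Given the past, this has probability at most $\min\{1,\xi\}$, since $f\ge1$. Different entries concern different steps, so these bounds multiply, whatever the order in which the steps occur. The claim follows.

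Distinct steps give distinct sequences, since a later step with the same label has more copies of that label in its history. Hence the expected number of steps is at most $\sum_v\nu_v\le\varepsilon n$. □

Our scores are nonnegative combinations of functions of the form $G=\prod_j(1+\theta X_j)-1$, where $\theta>0$ and $X_j\ge0$ depends only on $s_j$. If $\mathbb EX_j\le r_j$, expanding the product gives

$$S(G)\le\prod_i(1+\lambda\theta r_i)-1,\qquad S_j(G)\le\lambda\theta r_j\prod_i(1+\lambda\theta r_i).\tag{5}$$

To select $Y$, first choose one such function in proportion to its contribution. Then include each $j$ independently with probability $\theta X_j/(1+\theta X_j)$, conditioned on $Y\ne\emptyset$. This can be done one job at a time in polynomial time. We also use the concavity inequality

$$1+\theta x\ge(1+\theta h)^{x/h}\qquad\text{for }0\le x\le h.\tag{6}$$

### 3.2 Bounds in terms of the processing times

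**Theorem 1** *There is an absolute constant $K$ such that schedules with the following makespans can be found efficiently.*

*(a) For every instance, $C_{\max}\le P+60\,p^{1/\beta}\,W/L$.*

*(b) If $0<\varepsilon\le1/2$ and $\beta\ge K\varepsilon^{-2}\ln(p/\varepsilon)$, then $C_{\max}\le P+(1+\varepsilon)W/L$.*

**Proof:** Apply Proposition 2 with $d_j=p_j$, and let $s_j$ be uniform on $\{a_j,\dots,a_j+g_j\}$. Every outcome satisfies the precedence constraints and has makespan at most $P+\lambda W/\mu$. By (3), the expected load of each period is at most $\mu$.

For each period $t$ take the score

$$f_t=\frac{\prod_j\big(1+\theta\ell_j(t-s_j)\big)-1}{Z},\qquad Z=(1+\theta h)^\beta-1.$$

By (6), $f_t<1$ implies that the load is below $\beta h=L+1$. Put $E=e^{\lambda\theta\mu}/Z$. Since $\sum_t\mathbb E\,\ell_j(t-s_j)=w_j$, (5) gives

$$S(f_t)\le E,\qquad\sum_tS_j(f_t)\le\lambda\theta w_jE.\tag{7}$$

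For (b), take $\theta h=\varepsilon$ and $\mu=L/\lambda^3$. Then $Z\ge\frac12e^{\varepsilon\beta/\lambda}$ and $\lambda\theta\mu\le\varepsilon\beta/\lambda^2$, so $E\le2e^{-\varepsilon^2\beta/\lambda^2}$. As $\theta w_j\le\varepsilon p$, Proposition 3 applies when $K$ is large enough. The makespan is at most $P+\lambda^4W/L$. Dividing $\varepsilon$ by a constant gives (b).

For (a), take $\varepsilon=1$, $\theta h=30p^{1/\beta}$ and $\mu=\beta/\theta$. Then $Z\ge30^\beta p$, so $E\le(e^2/30)^\beta/p<4^{-\beta}/p$. Call a job *heavy* if $w_j>\mu p$, and temporarily replace the heavy profiles by zero. The second bound in (7) is then at most $2\beta4^{-\beta}\le1/2$. Proposition 3 gives a schedule of length at most $P+2W'/\mu$, where $W'$ is the work of the jobs that are not heavy.

Restore the heavy jobs one at a time. To restore $j$, delay it by $p$, and delay by $2p$ every other job that started at or after the old start of $j$. The undelayed jobs, job $j$, and the remaining jobs now occupy three disjoint time intervals. So both the labor and the precedence constraints still hold. The cost is at most $2p<2w_j/\mu$. The final makespan is at most $P+2W/\mu\le P+60p^{1/\beta}W/L$.

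The estimates leave enough slack to replace $\theta$ and $Z$ by slightly smaller rationals. □

## 4 Rounding with a Moving Clock

We now remove the dependence on the processing times. The difficulty is that a short job's window may lie entirely under a peak of a longer job, which lies under a peak of a still longer job, and so on. We therefore place the jobs in classes of decreasing work, and treat the intervals $I_j$ as readings of a clock that slows down in congested periods.

**Proposition 4** *Let $0<\varepsilon\le1/2$ and $M=54V/\varepsilon^4$. Suppose that the positive rationals $\theta$ and $\mu$ satisfy*

$$(\beta-1)\ln(1+\theta h)\ge\ln(2M)+\lambda^3\theta\mu.\tag{8}$$

*Then one can efficiently find a schedule of makespan at most*

$$H=\frac{(1+2\varepsilon+216\,\theta h/\varepsilon^2)P+\lambda W/\mu}{1-\varepsilon}.$$

The proof occupies Sections 4.1 to 4.3.

### 4.1 Classes, cells and the clock

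For $c=0,1,\dots$, *class* $c$ consists of the jobs with $2^c\le w_j<2^{c+1}$. Let $m_c$ be the largest power of two not exceeding $\max\{1,\varepsilon2^c/V\}$. The *cells* of class $c$ are the sets of periods $[im_c,(i+1)m_c)$, $i\ge0$. Cells of lower classes refine those of higher classes. For $j$ in class $c$,

$$m_c>\frac{\varepsilon2^c}{2V},\qquad m_c-1\le\frac{\varepsilon w_j}{V}\le\varepsilon p_j.\tag{9}$$

Put $\gamma=54\theta/\varepsilon^2$. Apply Proposition 2 with

$$d_j=p_j+2\gamma w_j+2(m_c-1)\qquad\text{for }j\text{ in class }c,$$

and with $d_j=p_j$ if $w_j=0$. Since $w_j\le hp_j$, we have

$$P_d\le(1+2\varepsilon+2\gamma h)P.\tag{10}$$

The algorithm maintains a *potential* $\Phi(t)>0$ and a *clock* $F(t)$ for $t=0,1,\dots$. Initially $\Phi(t)=1$ and $F(t)=(1-\varepsilon)(t+1)$. The classes are treated in decreasing order. Just before class $c$ is treated, the following invariants hold.

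(I1) $\Phi$ is constant on each cell of class $c$, and $\Phi<(2+\theta)M$.

(I2) $F(0)<1$, and $F(t+1)-F(t)\le1-\varepsilon\Phi(t)$ for all $t$.

(I3) Each class $c'$ treated so far has subtracted from $F$ a function with values in $[0,\gamma2^{c'}]$.

The clock need not be monotone, but it tends to infinity by (I3). For $x\ge0$ let $\tau(x)=\min\{t\ge0:F(t)\ge x\}$. By (I2), $x\le F(\tau(x))<x+1$.

For $j$ in class $c$, use the current clock to define

$$J_j'=\big[\tau(a_j+2\gamma w_j),\ \tau(b_j)\big).$$

The *window* $J_j$ is the union of the cells of class $c$ contained in $J_j'$. Let $n_j=|J_j|-p_j+1$. For a set $J$ of periods, write $\Phi(J)=\sum_{t\in J}\Phi(t)$.

**Observation 1:** $n_j\ge g_j+1$ and $n_j\ge\varepsilon\Phi(J_j)$.

Indeed, summing (I2) over $J_j'$ gives

$$|J_j'|-\varepsilon\Phi(J_j')>b_j-a_j-2\gamma w_j-1=p_j+2(m_c-1)+g_j-1.$$

As $|J_j|\ge|J_j'|-2(m_c-1)$, we obtain $n_j>g_j+\varepsilon\Phi(J_j)$. Both claims follow, since $n_j$ and $g_j$ are integers.

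Thus a job whose window carries a large potential automatically receives many start times. Jobs without work are treated last. They use the final clock and cells of length one, and take any position in their windows.

### 4.2 Placing one class

In this subsection $j$ ranges over class $c$, and all cells are those of class $c$. Let $s_j$ be uniform on the $n_j$ start times that keep the job inside $J_j$. Let $X_j(t)$ be the maximum of $\ell_j(u-s_j)$ over the periods $u$ in the cell containing $t$. Put $r_j(t)=\lambda w_j/n_j$ for $t\in J_j$, and $r_j(t)=0$ otherwise.

**Observation 2:** $\mathbb EX_j(t)\le r_j(t)$.

Outside $J_j$ both sides vanish. Inside, write $\ell_j$ as a sum of at most $V$ interval indicators of total length $w_j$. An interval of length $q$ meets a given cell for $q+m_c-1$ integer shifts. So the sum of $X_j(t)$ over all start times is at most $w_j+(m_c-1)V$, which is at most $\lambda w_j$ by (9).

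The new potential will be

$$\Phi'=\frac{\Phi}{R}\prod_j(1+\theta X_j),\qquad\text{where}\quad R=\prod_j(1+\lambda^2\theta r_j).\tag{11}$$

All these functions are constant on cells. Write $\Phi'-\Phi=U-\Gamma$, where

$$U=\frac\Phi R\Big(\prod_j(1+\theta X_j)-1\Big),\qquad\Gamma=\frac\Phi R(R-1).$$

For each $t$, $U(t)$ is a score. The function $\Gamma$ is deterministic, and $0\le\Gamma\le\Phi$.

**Observation 3:** $S(U(t))\le\Gamma(t)/\lambda$ and $S_j(U(t))\le\lambda\theta r_j(t)\Phi(t)$. Moreover,

$$\sum_t\lambda r_j(t)\Phi(t)\le\frac{9\cdot2^c}{2\varepsilon}.\tag{12}$$

The first two bounds follow from (5) and Observation 2, because a term-by-term comparison gives $\prod_j(1+\lambda\theta r_j)-1\le(R-1)/\lambda$. The left side of (12) equals $\lambda^2w_j\Phi(J_j)/n_j$. This is at most $\lambda^2w_j/\varepsilon$ by Observation 1, and we have $\lambda^2\le9/4$ and $w_j<2^{c+1}$.

We apply Proposition 3 to three families of scores. For each cell $Q$, fix a period $t_Q\in Q$.

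*Job scores.* For each $j$, take $\sum_QX_j(t_Q)\Phi(t_Q)/M$. This depends on $s_j$ alone. By (12) and (9), its values of $S$ and $S_j$ are at most

$$\frac{9\cdot2^c}{2\varepsilon m_cM}\le\frac{9V}{\varepsilon^2M}=\frac{\varepsilon^2}{6}.\tag{13}$$

*Cell scores.* For each cell $Q$ that meets a window and has $\Phi(t_Q)<M$, take $U(t_Q)/((1+\theta)M)$. By Observation 3, each has $S\le1/\lambda$. Their values of $S_j$ sum to at most $\theta/(1+\theta)$ times the bound (13).

*Interval scores.* Put $\Delta=27\theta2^c/\varepsilon^3$, and regard $U$ and $\Gamma$ as step functions on $[0,\infty)$. Cut this half-line into consecutive real intervals $\sigma$ with $\int_\sigma\Gamma=\Delta$, followed by one unbounded interval with $\int_\sigma\Gamma\le\Delta$. There are at most $n+1$ intervals, by (12) and $\Gamma\le\lambda^2\theta\Phi\sum_jr_j$. For each, take the score $\Delta^{-1}\int_\sigma U$. By Observation 3, each has $S\le1/\lambda$, and their values of $S_j$ sum to at most $9\theta2^c/(2\varepsilon\Delta)=\varepsilon^2/6$.

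The hypotheses of Proposition 3 hold. We obtain, and fix, start times for which all these scores are below one.

**Observation 4:** $\Phi'<(2+\theta)M$.

On a cell where $\Phi\ge M$, the job scores force the integers $X_j$ to vanish. There, and on cells outside all windows, $\Phi'\le\Phi$. On every other cell, $\Phi'\le\Phi+U<M+(1+\theta)M$.

**Observation 5:** $\Phi'(J)-\Phi(J)\le2\Delta$ for every finite interval $J$ of periods.

Each interval $\sigma$ contained in $J$ has $\int_\sigma(U-\Gamma)<0$. At most two other intervals $\sigma$ overlap $J$, and each contributes at most $\int_\sigma U<\Delta$.

Now replace $\Phi$ by $\Phi'$ and $F$ by $F-B$, where

$$B(t)=\varepsilon\max_{0\le u\le t}\ \sum_{u\le v<t}\big(\Phi'(v)-\Phi(v)\big).$$

Observation 4 preserves (I1). Since $B(0)=0$ and $B(t+1)-B(t)\ge\varepsilon(\Phi'(t)-\Phi(t))$, (I2) is preserved. Observation 5 gives $0\le B\le2\varepsilon\Delta=\gamma2^c$, which is (I3).

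### 4.3 Feasibility and makespan

Let $F^*$ and $\Phi^*$ be the final clock and potential. The function $\pi(t)=\max_{0\le u\le t}F^*(u)$ is nondecreasing.

**Observation 6:** If $t\in J_j$, then $\pi(t)\in I_j$.

Let $F$ and $\tau$ be the functions used to define $J_j$. If $j$ is in class $c$, then classes $c,c-1,\dots,0$ subtract less than $\gamma2^{c+1}\le2\gamma w_j$ from the clock. So $F-2\gamma w_j\le F^*\le F$, and this also holds if $w_j=0$. Now $t\ge\tau(a_j+2\gamma w_j)$ gives $\pi(t)\ge a_j$, and $t<\tau(b_j)$ gives $\pi(t)<b_j$.

*Precedence constraints.* Let $(i,j)\in A$, $t\in J_i$ and $t'\in J_j$. Then $\pi(t)<b_i\le a_j\le\pi(t')$, so $t<t'$.

*Labor constraints.* Fix a period $t$, and let $y$ be its load. By Observations 1 and 6 and inequality (3), the sum of $r_j(t)$ over the jobs of all classes is at most $\lambda\mu$. Multiplying (11) over the classes and using (6), we obtain

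$$(1+\theta h)^{y/h}e^{-\lambda^3\theta\mu}\le\Phi^*(t)<(2+\theta)M\le2M(1+\theta h).$$

Comparison with (8) gives $y/h<\beta$, and hence $y\le L$.

*Makespan.* By (I3), the total subtracted from the clock is at most $2\gamma\max_jw_j\le2\gamma hP$. So for $t\in J_j$,

$$(1-\varepsilon)(t+1)-2\gamma hP\le F^*(t)<b_j\le P_d+\lambda W/\mu.$$

By (10), this gives $t+1\le H$.

*Running time.* Only periods up to $H$ are needed, and we may assume $H<\sum_jp_j$. There are at most $n$ nonempty classes, each with polynomially many scores. Every value of the potential is a product of at most $2n$ rational factors of polynomial size. This completes the proof of Proposition 4. □

### 4.4 Results

**Theorem 2** *There is an absolute constant $K$ such that schedules with the following makespans can be found efficiently.*

*(a) If $\beta\ge2$, then $C_{\max}\le KV^{1/(\beta-1)}(P+W/L)$.*

*(b) If $0<\varepsilon\le1/2$ and $\beta\ge K\varepsilon^{-4}\ln(V/\varepsilon)$, then $C_{\max}\le(1+\varepsilon)(P+W/L)$.*

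*(c) For every instance, $C_{\max}\le2KV^2(P+W/L)$.*

**Proof:** For (a), take $\varepsilon=1/2$, so that $M=864V$. Choose a rational $\theta$ such that $\theta h$ is between $3$ and $4$ times $(2M)^{1/(\beta-1)}$, and put $\mu=(\beta-1)/(\lambda^3\theta)$. Then (8) holds and $\theta h=O(V^{1/(\beta-1)})$. Also $(\beta-1)h\ge L/2$, so $W/\mu=O(\theta h)\,W/L$. Proposition 4 gives the result.

For (b), take $\theta h=\varepsilon^3$ and $\mu=(1-\varepsilon)L/\lambda^4$. Since $\ln(1+\theta h)\ge\theta h/\lambda$, condition (8) follows from

$$L+1-h\ge\lambda h\varepsilon^{-3}\ln(2M)+(1-\varepsilon)L.$$

This holds when $\varepsilon\beta\ge1+\lambda\varepsilon^{-3}\ln(2M)$, which is true for $K$ large enough. Now $H=(1+O(\varepsilon))(P+W/L)$, and dividing $\varepsilon$ by a constant gives (b).

For (c), we may assume $\beta<2$, so that $L<2h\le2V$. Replace every positive requirement by one, and $L$ by one. Neither $V$ nor $W$ increases, and a schedule for the new instance is feasible for the old one. Part (a) gives makespan at most $KV(P+W)\le KVL(P+W/L)$. □

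As $P+W/L\le2\,\mathrm{OPT}$, part (b) gives a $(2+2\varepsilon)$-approximation. The constant 2 cannot be lowered without doing the same for unit jobs on identical machines. These instances have $h=V=p=1$, so any with $L$ below the threshold have a bounded number of machines, and Graham's ratio $2-1/L$ is then bounded away from 2. For unit jobs, hardness below 2 was proved by Svensson [16] under a variant of the Unique Games Conjecture, and NP-hardness is reported in [11].

**Corollary 1** *Consider one machine and jobs that each consist of at most $k$ tasks separated by exact delays, with arbitrary precedence constraints between jobs. An $O(k)$-approximation of the makespan can be found efficiently, even when the integer task lengths and delays are written in binary.*

**Proof:** Here $L=h=1$ and $V\le k$. If $P\le nk$, list the profiles and apply Theorem 2(a). Otherwise put $q=\lceil P/(nk)\rceil\le2P/(nk)$, and replace each group of $q$ consecutive profile entries by its maximum. The new profiles have length at most $nk$. Their parameters satisfy $V'\le k$, $qP'\le P+nq\le3P$ and $qW'\le W+2nkq\le W+4P$. Apply Theorem 2(a) and multiply the start times by $q$. □

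## 5 Limits of Algorithms and Lower Bounds

In this section we use 0-1 profiles and no precedence constraints. Thus $\beta=L+1$.

### 5.1 The logarithmic threshold

**Proposition 5** *For all integers $L\ge1$ and $k\ge2$, there is an instance with $V\le p=2k^{4\beta}$ and $\mathrm{OPT}\ge(k/6)(P+W/L)$.*

**Proof:** Take $n=kL$ jobs of length $p$. Let each profile entry be one with probability $1/k$, independently. Put $x=k^\beta$, so that $x\ge\max\{4,\beta,n\}$.

Fix $\beta$ distinct jobs and start times for them in $[0,p/2)$. The probability that there is no period in $[p/2,p)$ in which they all need a worker is at most $e^{-p/(2x)}=e^{-x^3}$. The number of such choices is at most $(np)^\beta\le(2x^5)^x\le e^{2x^2}$. So with probability greater than $1/2$, every choice causes an overload. By Markov's inequality, $W\le2Lp$ with probability at least $1/2$.

Take an outcome with both properties. Then $P+W/L\le3p$. In a feasible schedule at most $L$ jobs start in any $p/2$ consecutive periods, so $\mathrm{OPT}\ge kp/2$. □

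Thus no threshold of order $o(\log p)$ or $o(\log V)$ on $\beta$ keeps OPT within a constant factor of $P+W/L$. By Proposition 1, the same holds for the time-indexed bounds.

### 5.2 Optimality of the exponents

We reduce from graph coloring. Coloring already underlies the NP-completeness of sparse matrix compression (see [8, 12]), and Chekuri and Khanna [5] used one coordinate per clique for vector scheduling. The additional task here is to prevent the jobs from sliding past each other, with profiles as short as possible.

**Proposition 6** *Fix an integer $\beta\ge2$. In time polynomial in $n$, one can construct a word $\omega(0),\dots,\omega(q-1)$ over $2n$ letters, where $q$ is even and $n^\beta\le q=O(n^\beta\log n)$, with the following property. For all distinct integers $u_1,\dots,u_\beta\in[0,q/2)$ and all letters $v_1,\dots,v_\beta$, some integer $t\in[q/2,q)$ satisfies $\omega(t-u_i)=v_i$ for every $i$.*

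**Proof:** There are at most $(qn)^\beta$ requirements. Fix one. Each of the $q/2$ position sets $\{t-u_1,\dots,t-u_\beta\}$ meets at most $\beta^2$ of these sets, including itself. So we can greedily select at least $q/(2\beta^2)$ disjoint ones. For a uniformly random word, the probability that none of the selected sets carries the required letters is at most $\exp(-q/(2\beta^2(2n)^\beta))$.

If $q$ is a large enough multiple of $n^\beta\log n$, these probabilities sum to less than one. By disjointness, each is an explicit product even after some letters have been fixed. The method of conditional expectations therefore finds the word. □

**Theorem 3** *Fix an integer $L\ge1$ and $\delta>0$. Given an integer $T$ and $n$ independent jobs with 0-1 profiles, $p=O(n^{L+1}\log n)$ and $V=O(n^L\log n)$, it is NP-hard to distinguish between the following cases.*

*(i) There is a schedule of makespan at most $T$ using a single worker.*

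*(ii) Every schedule using $L$ workers has makespan greater than $n^{1-\delta}T$.*

**Proof:** We use Zuckerman's derandomization [17] of the theorem of Feige and Kilian [7]. For each $\eta>0$, there is a polynomial reduction from satisfiability to a graph $G$ on $n$ vertices and an integer $\kappa\ge1$, such that $\chi(G)\le\kappa$ if the formula is satisfiable, and $\chi(G)\ge n^{1-\eta}\kappa$ otherwise. Take $\eta=\delta/(2L)$. We may assume that $n$ is large.

Construct the word of Proposition 6 for $\beta=L+1$. Identify the vertices of $G$ with its $n$ least frequent letters, each of which occurs at most $q/n$ times. Vertex $v$ gives a job whose first $q$ profile entries indicate the occurrences of $v$ in the word. These are followed by one entry for each clique of size $L+1$, in a fixed order, which is one exactly when the clique contains $v$. Then $p\le2q$. Each profile has at most $q/n+n^L\le2q/n$ ones, which bounds $V$. Put $T=2\kappa q$.

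The jobs of an independent set can start together and share one worker. So $\chi(G)\le\kappa$ implies (i).

Now consider a schedule with $L$ workers and makespan $C\ge q$. By Proposition 6, any $q/2$ consecutive periods contain at most $L$ distinct start times. Hence the number $r$ of distinct start times is at most $3LC/q$. Because of the clique entries, the jobs with a common start time contain no clique of size $L+1$.

A graph on $m$ vertices with no such clique has an independent set of size at least $m^{1/L}/2$. This standard bound is trivial for $L=1$. For $L\ge2$, if some vertex has degree at least $m^{1-1/L}$, apply induction to its neighborhood, and otherwise choose vertices greedily. Removing such sets repeatedly colors the graph with at most $c_Lm^{1-1/L}$ colors, for a constant $c_L$. For $L=1$, one color suffices.

Color the jobs of each start time separately. By concavity,

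$$\chi(G)\le c_L\,r^{1/L}n^{1-1/L}.$$

If $\chi(G)\ge n^{1-\eta}\kappa$, it follows that $r\ge c_L^{-L}\kappa n^{1-L\eta}$. Hence $C\ge qr/(3L)=\Omega(n^{1-\delta/2})\,T$, which gives (ii). □

A *certificate system* for lower bounds is a polynomial-time verifier that takes an instance, a number $z$ and a certificate of polynomial length, and accepts only if $z\le\mathrm{OPT}$. Examples are dual solutions of relaxations that can be built in polynomial time, and branch-and-cut or constraint programming proofs of polynomial size whose steps can be checked in polynomial time.

**Corollary 2** *Fix an integer $\beta\ge2$ and $0<\delta<1/\beta$. Let $\rho$ be $O(p^{1/\beta-\delta})$ or $O(V^{1/(\beta-1)-\delta})$. On instances with this value of $\beta$, approximating LCSP within $\rho$ is NP-hard. Unless NP = coNP, no certificate system proves a lower bound of at least $\mathrm{OPT}/\rho$ for all these instances.*

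**Proof:** Apply Theorem 3 with $L=\beta-1$ and with $\delta/2$ in place of $\delta$. On its instances $\rho=o(n^{1-\delta/2})$, which proves the first claim. For large $n$, a certificate system with ratio $\rho$ proves a bound greater than $T$ in case (ii), and cannot do so in case (i). It would therefore give short proofs of unsatisfiability. □

The statement about $p$ also holds for strictly positive profiles. Replace each entry $\ell$ by $n\ell+1$, and $L$ by $(n+1)(L+1)-1$. This preserves $p$, $\beta$ and the set of feasible schedules.

## 6 Conclusions

For every integer $\beta\ge2$, the approximation exponent of LCSP is $1/\beta$ in terms of the processing times and $1/(\beta-1)$ in terms of the variation of the profiles. Arbitrary precedence constraints do not change these exponents. They are attained against the obvious lower bound $\max\{P,W/L\}$, and no short, efficiently checkable proofs by cuts or branching improve them unless NP = coNP. Once $\beta$ is a sufficiently large multiple of $\log V$ or $\log p$, arbitrary profiles admit essentially the same guarantee as identical parallel machines.

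These are worst-case results, and we have not optimized the constants. They do not rule out useful cuts for the benchmark instances of [4], in which a single job may need the whole work force.

Several questions remain. The exact exponents for nonintegral $\beta$ are not determined here, and our algorithms are randomized. It would also be interesting to know whether $V$ can be replaced by $V/h$ in Theorem 2(a) and (b), which would make those bounds independent of the unit of labor as well as the unit of time.
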